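# The Approximability of CTC Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Finding the most probable label sequence of a connectionist temporal classification (CTC) model is a basic inference task, for which no efficient algorithm has been known since the model was introduced in 2006. We determine how well it can be approximated. Using the conditional entropy dual of marginal MAP, we derive a polynomial time decoder whose log-probability on $T$ frames is within $c\,T(\log\log T)^2/\log T$ of the optimum, for any constant $c>0$ and any number of labels. We then show that this order is optimal under the exponential time hypothesis. For a fixed alphabet we improve the guarantee to $c\,T/\log T$, and show that approximating the probability within a factor $\exp(T^{1-\delta})$ is NP-hard even with two labels.

## 1 INTRODUCTION

CTC (Graves et al., 2006) is a standard output layer for speech and handwriting recognition. A network assigns each input frame a distribution over the labels and a blank symbol. The frames are drawn independently, and the resulting path is collapsed to a shorter label sequence.

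There are three natural inference tasks. The most probable *path* is found frame by frame. The probability of a *given label sequence* is a sum over its alignments, computed by the forward algorithm. The third task, *decoding*, asks for the most probable label sequence, and it is the one that defines the classifier. Graves et al. left open whether it is tractable, and in practice it is done heuristically (see e.g. Tang, 2017).

Decoding maximizes over labels while summing over alignments, so it is a marginal MAP problem. The usual hardness proofs for such problems do not apply, because they encode constraints in the transitions of a model, and CTC has no transition parameters. The usual approximation schemes do not apply either, because an alignment variable has $T$ states.

In this paper we apply the variational representation of Liu and Ihler (2011) to CTC. It leads to a decoder whose error in log-probability is sublinear in $T$ (Theorem 5.1). We then prove a matching lower bound (Theorem 6.1). Together they show that, under the exponential time hypothesis, the threshold for approximation in polynomial time is the factor

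$$\exp\Big(\Theta\Big(\frac{T(\log\log T)^2}{\log T}\Big)\Big).$$

We also give upper and lower bounds for fixed alphabets, where a polylogarithmic gap in the exponent remains.

## 2 BACKGROUND

Logarithms are natural, $[n]=\{1,\dots,n\}$, and $0\log 0=0$.

### 2.1 CTC MODELS

A model has $K$ labels, a blank $\varnothing$, and $T$ frames. Frame $t$ gives each symbol $a$ a rational weight $w_t(a)\ge0$, not all zero. A path $\pi$ chooses one symbol per frame. The map $\mathcal B$ merges each run of equal symbols and then deletes the blanks. A label sequence $y$ has weight

$$P(y)=\sum_{\pi:\,\mathcal B(\pi)=y}\ \prod_{t=1}^T w_t(\pi_t).$$

Rescaling a frame multiplies every $P(y)$ by the same number, so we do not require the weights to be normalized. We write $\mathrm{poly}$ for a polynomial in the size of the weight table.

### 2.2 THE DUAL OF MARGINAL MAP

Let $f(x_A,x_B)\ge0$ be a nonzero function on a finite set. Liu and Ihler (2011, Theorem 4.1) show that

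$$\max_{x_B}\ \log\sum_{x_A}f(x_A,x_B)=\max_\mu\ \big\{\mathbb E_\mu[\log f]+H_\mu(x_A\mid x_B)\big\},\tag{1}$$

where $\mu$ ranges over joint distributions. The maximum is attained by clamping $x_B$ at an optimum and drawing $x_A$ from its posterior. Hence (1) remains exact when $\mu$ is restricted to products $\mu_A\mu_B$, a form that they use to derive EM.

### 2.3 COMPLEXITY ASSUMPTIONS

The exponential time hypothesis (ETH) implies that, for some $\delta>0$, neither 3-Coloring nor Clique can be solved on $N$-vertex graphs in time $O(2^{\delta N})$ (Impagliazzo et al., 2001). Our main lower bound needs only the following consequence (cf. Chen et al., 2006).

**(C)** *There is no constant $C$ such that, for every fixed $r$, $r$-Clique on $V$ vertices can be solved in time $O(V^C)$.*

To derive it, split a 3-Coloring instance into $r$ equal groups, and join compatible proper colorings of different groups. This gives an $r$-Clique instance with $V\le r3^{\lceil N/r\rceil}$.

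## 3 CTC DECODING

The decoding problem is

$$\Phi=\max_y\ \log P(y).$$

We call $\Phi-\log P(\hat y)$ the *loss* of a sequence $\hat y$.

For a path that collapses to $y=y_1\cdots y_U$, let $t_u$ be the last frame of the run that produces $y_u$. Put $t_0=0$ and $y_0=\varnothing$. For $s<t$, define

$$\psi_{ab}(s,t)=\sum_{j=s+1+\mathbb 1[a=b]}^{t}\ \prod_{i=s+1}^{j-1}w_i(\varnothing)\prod_{i=j}^{t}w_i(b).$$

The indicator accounts for the blank that must separate equal labels. Then

$$P(y)=\sum_{0<t_1<\dots<t_U\le T}f(\mathbf t,y),\qquad f(\mathbf t,y)=\prod_{u=1}^U\psi_{y_{u-1}y_u}(t_{u-1},t_u)\prod_{i>t_U}w_i(\varnothing).\tag{2}$$

This is marginal MAP on a chain, with sum variables $\mathbf t$ and max variables $y$.

Few guarantees are known for this problem. Graves et al. (2006) proposed best path decoding, whose worst-case loss is $\Theta(T)$, and prefix search, which can take exponential time. Beam search (Hannun et al., 2014) is the common compromise. Search and sampling methods are exact in time polynomial in the inverse of the optimal probability, which may be exponentially small (de la Higuera and Oncina, 2014; Jansche and Gutkin, 2019).

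Finding the most probable string is NP-hard for general automata, hidden Markov models and latent conditional models (Casacuberta and de la Higuera, 2000; Lyngsø and Pedersen, 2002; Sun, 2014), by reductions that choose the transition structure. Marginal MAP has an approximation scheme when both the treewidth and the number of states are bounded (de Campos, 2011). We know of no published polynomial time CTC decoder with loss $o(T)$, and of no published inapproximability bound for CTC.

## 4 A VARIATIONAL APPROACH

In this section we use (1) twice. The first use reduces the number of states of each sum variable. The second reduces the number of prefixes that a decoder must remember.

**Enlarging the max set.** Divide the frames into *tiles* of $L$ consecutive frames, and let $z_u=\lceil t_u/L\rceil$. Let $P(y,z)$ be the part of the sum (2) with tile sequence $z$, and let $\Phi_L=\max_{y,z}\log P(y,z)$.

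**Theorem 4.1.** $\ \Phi-\frac TL\log(L+1)\le\Phi_L\le\Phi$.

*Proof.* The upper bound is immediate. Let $\mu$ attain the maximum in (1) for (2). Applying (1) with max variables $(y,z)$ to the same $\mu$ gives

$$\Phi_L\ge\mathbb E_\mu[\log f]+H_\mu(\mathbf t\mid y,z)=\Phi-H_\mu(z\mid y).$$

Given $y$, the sequence $z$ is determined by how many of the $t_u$ lie in each tile but the last. There are fewer than $T/L$ such counts, each in $\{0,\dots,L\}$. □

**Discretizing the belief.** Cut the chain at a sum variable with $d$ states. A prefix is summarized by a forward vector $\alpha\in\mathbb R_{\ge0}^d$, a suffix by a backward vector $\beta$, and together they have weight $\langle\alpha,\beta\rangle$. For a finite set $S$ of forward vectors, the product form of (1) reads

$$\max_{\alpha\in S}\log\langle\alpha,\beta\rangle=\max_\nu\Big\{H(\nu)+\langle\nu,\log\beta\rangle+\max_{\alpha\in S}\langle\nu,\log\alpha\rangle\Big\},\tag{3}$$

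where $\nu$ ranges over distributions, or *beliefs*, on the $d$ states. The inner maximum does not involve $\beta$, so it can be taken before the suffix is known.

Let $\mathcal N_{d,M}$ be the set of beliefs whose entries are multiples of $1/M$. It has $\binom{M+d-1}{M}$ elements. For each $\nu\in\mathcal N_{d,M}$, choose

$$\alpha_\nu\in\arg\max_{\alpha\in S}\ \langle\nu,\log\alpha\rangle.\tag{4}$$

**Theorem 4.2.** *For every $\beta\in\mathbb R^d_{\ge0}$,*

$$\max_{\nu\in\mathcal N_{d,M}}\log\langle\alpha_\nu,\beta\rangle\ \ge\ \max_{\alpha\in S}\log\langle\alpha,\beta\rangle-\frac dM.$$

*Proof.* Let $\alpha$ attain the right side. We may assume $\langle\alpha,\beta\rangle>0$. Put $\mu_i=\alpha_i\beta_i/\langle\alpha,\beta\rangle$. The empirical distribution $\nu$ of $M$ independent samples from $\mu$ satisfies

$$\mathbb E\,\mathrm{KL}(\nu\|\mu)\le\mathbb E\sum_{i:\mu_i>0}\frac{(\nu_i-\mu_i)^2}{\mu_i}\le\frac dM.$$

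Fix $\nu\in\mathcal N_{d,M}$ with $\mathrm{KL}(\nu\|\mu)\le d/M$. By (3) for the set $\{\alpha_\nu\}$, and then by (4),

$$\log\langle\alpha_\nu,\beta\rangle\ge H(\nu)+\langle\nu,\log\beta\rangle+\langle\nu,\log\alpha\rangle=\log\langle\alpha,\beta\rangle-\mathrm{KL}(\nu\|\mu).\qquad\square$$

Passing pruned sets of messages is the approach of de Campos (2011) and Mauá and de Campos (2012). Keeping one vector for each point of a belief grid goes back to Lovejoy (1991), who used a linear score. The logarithmic score in (4) gives a multiplicative guarantee with a grid that does not depend on the magnitudes of the entries.

## 5 A MESSAGE PASSING DECODER

A *hypothesis* of level $u$ consists of labels $y_1,\dots,y_u$ and tiles $z_1,\dots,z_u$. Its *key* is $(y_u,z_u)$, and its forward vector $\alpha$ is indexed by the frames of tile $z_u$. Level zero holds the empty hypothesis, with unit mass at frame zero. For $u=1,\dots,T$ the decoder performs two steps.

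**Sum step.** Extend each surviving hypothesis of level $u-1$ by every label $b$ and tile $z$, setting

$$\alpha'(t)=\sum_{s<t}\alpha(s)\,\psi_{y_{u-1}b}(s,t)\quad\text{for } t\text{ in tile }z.$$

**Max step.** Among the extensions with a given key, keep only those selected by (4), with $M=L^2$.

Finally, it computes $P(y)$ for the survivors of all levels and returns the best sequence.

**Theorem 5.1.** *For every $L\ge2$, the decoder runs in time $L^{O(L)}\,\mathrm{poly}$ and has loss at most $\frac TL\big(1+\log(L+1)\big)$. In particular:*

*(i) for every $c>0$, loss $c\,T(\log\log T)^2/\log T$ is achievable in polynomial time;*

*(ii) for $0<\epsilon\le1/2$, loss $\epsilon T$ is achievable in time $\exp\big(O(\epsilon^{-1}\log^2(1/\epsilon))\big)\,\mathrm{poly}$.*

*Proof.* Let $(y^*,z^*)$ attain $\Phi_L$ and have length $U\le T$. Let $\beta_u$ be the backward vector of its suffix after position $u$. By (2), attaching this suffix to any hypothesis with key $(y_u^*,z_u^*)$ and forward vector $\alpha$ gives a pair $(y,z)$ with $P(y,z)=\langle\alpha,\beta_u\rangle$.

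We claim that level $u$ has a survivor with this key and with

$$\log\langle\alpha,\beta_u\rangle\ge\Phi_L-u/L.$$

This holds for $u=0$. If it holds for $u-1$, extending that survivor by $(y_u^*,z_u^*)$ leaves the inner product unchanged. By Theorem 4.2, the max step then lowers its logarithm by at most $L/M=1/L$. Taking $u=U$ and using Theorem 4.1 proves the bound on the loss.

Each level has at most $KT(M+1)^L$ survivors, each with at most $KT$ extensions. Each extension is scored against at most $(M+1)^L$ beliefs. Scores are compared exactly through the rationals $\prod_t\alpha(t)^{M\nu(t)}$, which have $M\cdot\mathrm{poly}$ bits. This gives the running time.

For (i), take $L=\lceil(2/c)\log T/\log\log T\rceil$, and use exhaustive search when $T$ is below a constant. For (ii), take $L=\Theta(\epsilon^{-1}\log(1/\epsilon))$. □

The two factors of $\log\log T$ have different sources. One is the entropy $\log L$ given up at each tile, and the other is the $\log L$ bits of precision in each entry of a belief. We show next that neither can be removed.

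## 6 OPTIMALITY OF THE GUARANTEE

**Theorem 6.1.** *Assume ETH, or only (C). Then:*

*(i) no polynomial time algorithm has loss $o\big(T(\log\log T)^2/\log T\big)$, even when $K\le T$;*

*(ii) no algorithm achieves loss $\epsilon T$ in time $\exp\big(o(\epsilon^{-1}\log^2(1/\epsilon))\big)\,\mathrm{poly}$.*

Because the frames are independent, a reduction cannot forbid inconsistent combinations of labels. It must reward consistency through the entropy term of (1). We build a model in which a sequence that repeats a clique has many alignments of weight about one, while without a clique no sequence has as many.

### 6.1 THE CONSTRUCTION

**Cells.** A *cell* is a frame followed by a second frame that allows only the blank, with weight one. The cell *accepts* the labels of positive weight in its first frame. It is *optional* if the blank has weight one there, and *forced* if the blank has weight zero. In a model made of cells, $P(y)$ sums over the ways of placing the labels of $y$, in order, in distinct cells so that all forced cells are filled.

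**Parameters.** Fix $r\ge3$ and put $n=\binom r2$. Let $G$ be a graph on $V$ vertices. We assume that $V$ is large in terms of $r$, and implied constants may depend on $r$. Put $\lambda=\lceil\log V\rceil$. Let $D$ be the largest integer with

$$q:=1000^D\le\lambda^{1/(20(n+2))},$$

and let $m$ be the least integer for which $\ell:=Dqm$ satisfies $(q^{1/400}/2)^\ell\ge V$. Then

$$D=\Theta(\log\lambda),\qquad \ell=\Theta(\lambda/\log\lambda),\qquad m\ge\lambda^{0.98},\qquad q^\ell=V^{400+o(1)}.$$

For $i\in[D]$ put $m_i=1000^{D-i}m$. Let $\Pi=\prod_im_i$ and $R=1+2\sum_im_i$.

Give each vertex $v$ a codeword $h(v)\in\{0,\dots,q-1\}^\ell$, so that distinct codewords agree in at most $\ell/400$ positions. The greedy construction (Gilbert, 1952) succeeds, since each chosen word excludes at most $2^\ell q^{399\ell/400}$ words. Its running time is polynomial in $V$, with an exponent independent of $r$.

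**Labels.** Every label has a *type* in $[n+1]$ and a *tag* in $\{0,\dots,R-1\}$. Labels of type $n+1$ are *separators*. The other types correspond to the pairs $a<b$ in $[r]$. A label of such a type also carries an ordered edge of $G$, which proposes vertices for places $a$ and $b$ of a clique.

A *word* is a string without separators, and a *round* is a word followed by a separator. A word is *well formed* if its types are $1,\dots,n$ in order. Two types that share a place define a *constraint*, which asks that they propose the same vertex for it. Let $g\ge3$ be the number of constraints. Then $G$ has an $r$-clique if and only if some well formed word satisfies all the constraints.

A word *passes* a set of code positions if it is well formed and, for every constraint, the codewords of the two proposed vertices agree on that set.

**Tests.** The following gadget checks this condition weakly, with a number of frames linear in the size of the set.

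**Lemma 6.2.** *For any set of $\Delta$ code positions, $1\le\Delta\le q$, there is a sequence of $\Theta(\Delta)$ cells, called a test, that reads exactly one round. A round with word $x$ receives a weight $Z(x)$ satisfying*

$$|Z(x)-1|\le1/\lambda\ \text{ if $x$ passes},\qquad Z(x)\le1-\lambda^{-0.9}\ \text{ otherwise}.$$

*Proof.* Map each code symbol $s$ to the rational unit vector $\phi(s)=(q^2-s^2,\,2qs)/(q^2+s^2)$. For $s\ne s'$,

$$1-\langle\phi(s),\phi(s')\rangle=\frac{2q^2(s-s')^2}{(q^2+s^2)(q^2+s'^2)}\ge\frac1{2q^2}.\tag{5}$$

Put

$$N=2g\Delta(2n+1),\quad A=\binom{N+n-1}{n},\quad \gamma=\frac{n+1/2}{N+n},\quad \xi=\frac1{\lceil\lambda^{2/5}\rceil}.$$

The test has $N$ blocks of $n$ optional cells. Cell $j$ of a block accepts the labels of type $j$, with base weight $\gamma$. The test ends with a forced cell that accepts every separator with weight $\gamma^{-n}/(A+\xi^2g\Delta)$. The placements of a well formed word correspond to the $A$ sequences of blocks $k_1\le\dots\le k_n$.

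We now perturb the weights. Divide the blocks into $2g\Delta$ *slots* of $2n+1$ consecutive blocks. Assign one slot $\sigma$ to each choice of a constraint, a code position $p$ in the set, and a coordinate of $\phi$. Suppose the constraint joins types $j<j'$.

For a label of type $j$ that proposes $v$ for the shared place, let $a_\sigma$ be the chosen coordinate of $\phi(h(v)_p)$. Define $b_\sigma$ in the same way for a label of type $j'$. Let $k_\sigma$ be the middle block of the slot, and let $\kappa_\sigma\ge1$ count the sequences $k_1\le\dots\le k_n$ with $k_j=k_{j'}=k_\sigma$. For $i=0,\dots,n$, multiply the weights as follows:

$$\text{type } j \text{ in block } k_\sigma+i:\quad 1+\xi(-1)^i\tbinom ni\,a_\sigma,$$

$$\text{type } j' \text{ in block } k_\sigma-i:\quad 1+\xi(-1)^i\tbinom ni\,b_\sigma/\kappa_\sigma.$$

Let $x$ be well formed, and expand $Z(x)$ in the perturbations. The number of sequences with $k_j=k$ is a polynomial in $k$ of degree $n-1$. Each perturbation is an $n$th finite difference, so the first-order terms vanish.

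A second-order term perturbs two labels $j<j'$, in blocks $k$ and $k'$. Suppose it uses two different slots. Then either $k>k'$ throughout, and there is no placement, or $k<k'$ throughout, and the number of placements is a polynomial in $k$ of degree at most $n-2$. In both cases the term vanishes. If it uses one slot $\sigma$, then $k\ge k_\sigma\ge k'\ge k$, so the term contributes exactly $\xi^2a_\sigma b_\sigma$. Therefore

$$Z(x)=\frac{A+\xi^2\sum_\sigma a_\sigma b_\sigma}{A+\xi^2g\Delta}+O(\xi^3).$$

If $x$ passes, the sum equals $g\Delta$, and $|Z(x)-1|=O(\lambda^{-1.2})$. Otherwise, by (5), the sum is at most $g\Delta-1/(2q^2)$. Since $A=O(q^n)$ and $q^{n+2}\le\lambda^{0.05}$, we then have $Z(x)\le1-\Omega(\lambda^{-0.85})$.

It remains to treat words that are not well formed. Put $\gamma'=\gamma(1+2^n\xi)$. In the optional cells, a word of length $s$ has weight at most $W_s=\gamma'^s\binom{N+s-1}{s}$. The ratio $W_s/W_{s-1}=\gamma'(N+s-1)/s$ decreases in $s$. As $N\ge12n$, it is at least $1+1/(4n)$ at $s=n$, and it is at most $1-1/(4n)$ at $s=n+1$. So $W_s\le(1-\Omega(1))W_n$ for $s\ne n$.

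A word of length $n$ that is not well formed has two adjacent labels whose types do not increase. These must occupy different blocks, which leaves at most $\binom{N+n-2}{n}=(1-\Omega(1/q))A$ placements. Since $W_n=(1+O(\xi))\gamma^nA$, in both cases $Z(x)\le(1-\Omega(1/q))(1+O(\xi))\le1-\lambda^{-0.9}$. □

**Delays.** A *delay of range $M$* has one cell for each $(t,j)\in\{0,\dots,M-1\}\times[n+1]$, in lexicographic order. The last cell is forced and accepts every separator. Every other cell $(t,j)$ is optional and accepts the labels of type $j$ whose tag is $t$ modulo $M$. All accepted labels have weight one.

A string has at most one placement in a delay, so its weight is zero or one. If its weight is one, it consists of between $1$ and $M$ rounds. Moreover, $d$ well formed rounds with tags $t,t+1,\dots,t+d-1$ have weight one whenever

$$1\le d\le M-(t\bmod M).\tag{6}$$

**The model.** There are $D$ stages, followed by a delay of range $R$. Stage $i$ is a delay of range $m_i$ followed by $m_i$ tests, each with $1000^i=qm/m_i$ code positions. Each stage thus uses $qm$ positions, and we let the tests partition the $\ell$ positions of the code. The model has $T_0=\Theta(\ell)$ frames and fewer than $V^3$ labels.

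### 6.2 COUNTING ALIGNMENTS

A sequence $y$ of positive weight splits uniquely into rounds, with words $x^1,x^2,\dots$. We take $x^t$ to be empty beyond the end of $y$. A *schedule* is a vector $(d_1,\dots,d_D)$, where $d_i\in[m_i]$ is the number of rounds read by the $i$th delay. There are $\Pi$ schedules. The tests of stage $i$ read rounds $s_i+1,\dots,s_i+m_i$, where

$$s_1=d_1,\qquad s_{i+1}=s_i+m_i+d_{i+1}.$$

Then $P(y)$ is a sum over schedules. Each term is either zero or the product of the test weights along the schedule. There are at most $\ell\le\lambda$ tests, so each term is at most $e$.

**Lemma 6.3.** *If $G$ has an $r$-clique, then $\max_yP(y)\ge8^{-D}\Pi$. Otherwise, $\max_yP(y)\le16^{-D}\Pi$.*

*Proof.* Suppose there is a clique. Let $y$ describe it in each of $R$ rounds, with tags $0,\dots,R-1$. Every word passes every test, so a schedule accepted by all the delays has weight at least $(1-1/\lambda)^\lambda\ge1/4$.

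We count the schedules that reach each delay $i$ after a number of rounds whose residue modulo $m_i$ is below $m_i/2$. This holds for $i=1$. When it holds for $i$, (6) allows every $d_i\le\lceil m_i/2\rceil$. For $i<D$, these are $500m_{i+1}$ consecutive values, and at least half of them make the condition hold for $i+1$. The final delay always accepts the remaining rounds. Hence $P(y)\ge4^{-D-1}\Pi\ge8^{-D}\Pi$.

Now suppose there is no clique, and let $y$ be arbitrary. Every well formed word violates a constraint. By the choice of the code,

$$\text{the tests passed by any one word hold at most }\ell/400\text{ positions in total.}\tag{7}$$

Call $s$ *good for stage $i$* if $x^{s+j}$ passes the $j$th test of that stage for all but at most $m/2$ values $j\in[m_i]$. Call a schedule good if each $s_i$ is good for stage $i$. By Lemma 6.2, any other schedule has weight at most

$$e\,(1-\lambda^{-0.9})^{m/2}\le e\cdot\exp(-\lambda^{0.08}/2)\le e\cdot32^{-D}.$$

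It remains to count the good schedules. Given $d_1,\dots,d_{i-1}$, the value $s_i$ lies in a known window of $m_i$ consecutive integers. Let $k_i\ge1$ be the number of $s\ge s_i$ in this window that are good for stage $i$. The vector $(k_1,\dots,k_D)$ determines the schedule.

Fix a good schedule, and let $J$ be the set of $m$ rounds read by the tests of its last stage. For $i<D$ we have

$$J\subseteq(s_i+m_i,\ s_i+m_i+\delta_i],\qquad\text{where }\ \delta_i=2\sum_{j>i}m_j\le0.004\,m_i.$$

At least $k_i-\delta_i$ of the values counted by $k_i$ satisfy $s_i+\delta_i\le s<s_i+m_i$. For each of them, $J\subseteq(s,s+m_i]$. Since $s$ is good, there are at least $m/2$ rounds $t\in J$ for which $x^t$ passes test $t-s$ of stage $i$. Different values of $s$ give different pairs of a round and a test. Summing (7) over $t\in J$ therefore gives

$$\sum_{i<D}(k_i-\delta_i)\,\frac m2\cdot\frac{qm}{m_i}\ \le\ m\cdot\frac{Dqm}{400}.$$

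Together with $k_D\le m_D$, this yields

$$\sum_{i=1}^D\frac{k_i}{m_i}\le0.005D+0.004D+1\le\frac D{100}.$$

The number of positive integer vectors in this simplex is at most its volume, which is $\Pi(D/100)^D/D!\le32^{-D}\Pi$. Adding the two kinds of schedules gives $P(y)\le2e\cdot32^{-D}\Pi\le16^{-D}\Pi$. □

*Proof of Theorem 6.1.* (i) Concatenate $B=V^3$ copies of the model, each followed by a forced cell that accepts only one new label, with weight one. A sequence of positive weight splits uniquely among the copies, so the optimum is raised to the power $B$. We have $K\le T=B(T_0+2)$ and $\log T=\Theta(\lambda)$. By Lemma 6.3, the bounds on $\Phi$ in the two cases differ by

$$BD\log2=\Theta\Big(\frac{T\log^2\lambda}{\lambda}\Big)=\Theta\Big(\frac{T(\log\log T)^2}{\log T}\Big).$$

For large $V$, an algorithm as in (i) has loss below this gap. Computing $P(\hat y)$ for its output then decides whether $G$ has an $r$-clique. The exponent of $V$ in the total running time does not depend on $r$, which contradicts (C).

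(ii) Use one copy, with $\epsilon=D/(2T_0)$. Then $\epsilon T_0<D\log2$, $\epsilon\to0$, and $\epsilon^{-1}\log^2(1/\epsilon)=O(\log V)$. The exponential factor in the running time is $V^{o(1)}$, which again contradicts (C). □

## 7 FIXED ALPHABETS

The alphabet in Section 6 grows with $T$. When it is small, we can cut the chain between frames and enumerate the labels near each cut, which gives a better guarantee.

**Theorem 7.1.** *For every $L\ge1$, loss $2\lceil T/L\rceil$ is achievable in time $(K+1)^{O(L)}\,\mathrm{poly}$. Hence, for fixed $K$ and any $c>0$, loss $c\,T/\log T$ is achievable in polynomial time.*

*Proof.* Append blank frames so that $T=JL$. Pad each label sequence on the right with copies of a dummy label of weight zero. Let $u_j$ be the number of labels that a path has begun in its first $jL$ frames, and put $z_j=\lfloor u_j/L\rfloor$. The increments of $z$ lie in $\{0,1\}$. As in Theorem 4.1, moving $z$ to the max set costs at most $J\log2$.

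A hypothesis of level $j$ now consists of $z_0,\dots,z_j$ and the first $(z_j+1)L$ symbols of a padded sequence. Its forward vector has $2L$ entries, indexed by $u_j$ and by whether frame $jL$ is blank. Its key consists of $z_j$ and the symbols in positions $z_jL,\dots,(z_j+1)L$.

The rest of a path refers only to positions from $u_j$ onward. This includes the final requirement that position $u_J+1$ hold a dummy. So hypotheses with the same key have the same completions and backward vectors, and each has at most $2(K+1)^L$ extensions.

Prune each key by (4) with $d=M=2L$. This keeps at most $16^L$ hypotheses per key and loses at most one per level. The induction of Theorem 5.1 gives loss at most $J(1+\log2)$. □

Even two labels leave little room for further improvement.

**Theorem 7.2.** *Let $K=2$. For every $\delta>0$, achieving loss $T^{1-\delta}$ is NP-hard. Under ETH, there is a constant $C$ such that no polynomial time algorithm has loss $T/(\log T)^C$.*

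*Proof.* Let $G$ have vertex set $[V]$ and clique number $\omega$. We first embed it in a cyclic group, following the idea of Codenotti et al. (1998). Put $W=3V^2+1$, $a_v=v+Wv^2+W^2v^3$, and $p=3a_V+1$. A sum of three of the $a_v$, taken modulo $p$, determines three power sums and hence the multiset of indices.

Let $E$ be the set of residues $a_u-a_v$ over ordered edges $(u,v)$. We claim that the largest set $X\subseteq\mathbb Z_p$ with all nonzero differences in $E$ has size $\omega$. A clique gives such a set.

Conversely, translate $X$ to contain zero, and write its other elements as ordered edges. If $(u,v)$ and $(u',v')$ are two of them, then $e_u-e_v-e_{u'}+e_{v'}=e_s-e_t$ for some edge $(s,t)$, where $e_v$ denotes a standard basis vector. So the two pairs agree in one coordinate, and their other coordinates are adjacent in $G$. Distinct pairs that pairwise agree in a coordinate all agree in the same one. Their vertices therefore form a clique of size $|X|$.

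The model has labels $0,1$, and all nonzero weights equal one. It begins and ends with $m$ optional cells that accept both labels. Between them are forced cells numbered $0,\dots,m$. Cell $0$ accepts only $1$. Cell $d\ge1$ accepts $0$, and also accepts $1$ if $d\bmod p\in E\cup\{0\}$. A sequence of length $m+1+k$ has

$$P(y)=\sum_{s\in S}\binom ms\binom m{k-s},$$

where $S\subseteq\{0,\dots,m\}$ is the set of shifts $s$ at which the forced cells accept $y_{s+1}\cdots y_{s+m+1}$.

If $s<s'$ lie in $S$, then $y_{s'+1}=1$, so $(s'-s)\bmod p\in E\cup\{0\}$. Hence $S$ meets at most $\omega$ residue classes. For $k=m$, we obtain $\omega$ full classes by placing ones exactly at the positions $s+1$ with $0\le s\le m$ and $s\bmod p\in X$, for a largest $X$.

Put $Y=\binom{2m}m$. The terms $\binom ms\binom m{k-s}$ are unimodal in $s$, are each $O(Y/\sqrt m)$, and sum to $\binom{2m}k\le Y$. So each residue class contributes $\binom{2m}k/p+O(Y/\sqrt m)$. Taking $m$ to be a large constant times $p^2V^2$ gives

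$$\big|\,p\,e^{\Phi}/Y-\omega\,\big|\le0.1.$$

The cases $\omega\ge r$ and $\omega<r$ are thus separated by at least $1/(2V)$ in $\Phi$.

Concatenate $B$ copies, separated by forced cells that spell $0\,1^{3m+2}\,0$. A copy emits at most $3m+1$ labels, so sequences split uniquely. The gap becomes $B/(2V)\ge T/V^{C_0}$ for an absolute constant $C_0$. Taking $B$ to be a large power of $V$ proves the first claim. Taking $B=2^{\lceil\sqrt V\rceil}$ and $C=2C_0+1$ proves the second, since Clique would otherwise be solvable in time $2^{O(\sqrt V)}$. □

**Positive weights.** A softmax layer never outputs zeros, but this does not affect either lower bound. Normalize the frames, so that $e^\Phi\ge(K+1)^{-T}$. Then mix each frame with the uniform distribution, with coefficient $(e(K+1))^{-T}/(10T)$. Every $P(y)$ changes by at most $e^{\Phi-T}/10$. A sequence of loss at most $T$ in the new model therefore has the same loss in the old one, up to an additive constant.

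## 8 CONNECTIONS TO EM AND BEAM SEARCH

The dual also places the usual decoders in a common picture. Taking paths as the sum variables and deleting the entropy term from (1) gives best path decoding. Its loss is at most the posterior entropy of the alignment of an optimal sequence.

The selection (4) is an M-step of EM for the belief $\nu$. EM computes a single belief from its current solution, and can stop at a local optimum. Our decoder takes the M-step for every belief on a grid, and Theorem 4.2 shows that one of them suits whichever suffix turns out to be optimal.

The decoder can also be read as a beam search. Ordinary beam search ranks prefixes by their total forward mass, while ours keeps one prefix for each opinion about where the alignment lies. By Theorem 6.1, no efficiently computable ranking rule with a beam of polynomial width has a better order of worst-case loss.

## 9 CONCLUSION

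We have shown that the conditional entropy dual of marginal MAP yields a CTC decoder with loss $O(T(\log\log T)^2/\log T)$, and that under ETH no polynomial time decoder has loss of smaller order. These are asymptotic worst-case results. The constants in the lower bounds are very large, and we make no claim about the outputs of trained networks.

Two questions remain. For a fixed alphabet, the threshold lies between $T/(\log T)^C$ and $T/\log T$, and we do not know the exponent. It would also be useful to know whether the threshold changes when all frame probabilities are bounded away from zero.

## References

F. Casacuberta and C. de la Higuera. Computational complexity of problems on probabilistic grammars and transducers. *ICGI*, 2000.

J. Chen, X. Huang, I. Kanj, and G. Xia. Strong computational lower bounds via parameterized complexity. *J. Computer and System Sciences*, 2006.

B. Codenotti, I. Gerace, and S. Vigna. Hardness results and spectral techniques for combinatorial problems on circulant graphs. *Linear Algebra and its Applications*, 1998.

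C. P. de Campos. New complexity results for MAP in Bayesian networks. *IJCAI*, 2011.

C. de la Higuera and J. Oncina. The most probable string: an algorithmic study. *J. Logic and Computation*, 2014.

E. N. Gilbert. A comparison of signalling alphabets. *Bell System Technical Journal*, 1952.

A. Graves, S. Fernández, F. Gomez, and J. Schmidhuber. Connectionist temporal classification: labelling unsegmented sequence data with recurrent neural networks. *ICML*, 2006.

A. Hannun, A. Maas, D. Jurafsky, and A. Ng. First-pass large vocabulary continuous speech recognition using bi-directional recurrent DNNs. arXiv:1408.2873, 2014.

R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *J. Computer and System Sciences*, 2001.

M. Jansche and A. Gutkin. Sampling from stochastic finite automata with applications to CTC decoding. *Interspeech*, 2019.

Q. Liu and A. Ihler. Variational algorithms for marginal MAP. *UAI*, 2011.

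W. Lovejoy. Computationally feasible bounds for partially observed Markov decision processes. *Operations Research*, 1991.

R. Lyngsø and C. Pedersen. The consensus string problem and the complexity of comparing hidden Markov models. *J. Computer and System Sciences*, 2002.

D. Mauá and C. P. de Campos. Anytime marginal MAP inference. *ICML*, 2012.

X. Sun. Exact decoding on latent variable conditional models is NP-hard. arXiv:1406.4682, 2014.

H. Tang. Sequence prediction with neural segmental models. arXiv:1709.01572, 2017.
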